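# Order-two convergence of Newton's method from most nearby starting points for generic inverse eigenvalue problems with moderate multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for Newton-type methods at multiple eigenvalues commonly assume that all relative generalized Jacobians at the solution are nonsingular. We study solvable symmetric inverse eigenvalue problems of order $n$ whose multiple eigenvalues have multiplicities $t_\alpha\ge2$ with $n\ge 5\sum t_\alpha+6$ and $n>\sum\big(t_\alpha(t_\alpha+1)/2-1\big)$. For almost every such problem this assumption is false, and Newton's method is undefined at points arbitrarily close to the solution. We prove that, for almost every such problem, the unmodified method nevertheless converges R-quadratically, with Q-order two, from a set of starting points of density one at the solution. An open set of problems with two double eigenvalues shows that the rate cannot be strengthened to Q-quadratic convergence.

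**Keywords:** inverse eigenvalue problems; multiple eigenvalues; Newton's method; relative generalized Jacobian; generic convergence

**Mathematics Subject Classification:** 15A18, 65F18, 65H10

## 1. Introduction

Consider the family
$$A(\mathbf c)=A_0+\sum_{i=1}^n c_iA_i,\qquad \mathbf c\in\mathbb R^n, \tag{1.1}$$
of real symmetric $n\times n$ matrices, with eigenvalues $\lambda_1(\mathbf c)\le\dots\le\lambda_n(\mathbf c)$. Given $\lambda_1^*\le\dots\le\lambda_n^*$, the inverse eigenvalue problem (IEP) asks for a zero $\mathbf c^*$ of
$$\mathbf f(\mathbf c)=(\lambda_1(\mathbf c)-\lambda_1^*,\dots,\lambda_n(\mathbf c)-\lambda_n^*)^T. \tag{1.2}$$
Applications to vibration, spectroscopy and Sturm–Liouville problems are described in [1, 2].

For distinct prescribed eigenvalues, $\mathbf f$ is smooth near $\mathbf c^*$, and Newton's method converges locally and quadratically if $\mathbf f'(\mathbf c^*)$ is nonsingular. At a multiple eigenvalue, $\mathbf f$ is in general not differentiable. Friedland, Nocedal and Overton [2] showed that the quadratic rate survives provided that the inverse Jacobians at the iterates stay bounded. Sun and Sun [3] used strong semismoothness to obtain a condition at the solution: all relative generalized Jacobians should be nonsingular. Under that condition, Shen, Li and Jin analyzed inexact and Ulm-like Cayley transform methods [4, 5], and Ma, Li and Zhang [6] proposed a two-step method of order three. Other approaches change the formulation [2] or the algorithm [7]. These results do not say whether the hypotheses hold for a typical problem, or what Newton's method does when they fail.

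In this paper, motivated by [6], we answer both questions for a range of multiplicities. Let $t_1,\dots,t_s$ be the multiplicities of the distinct prescribed eigenvalues, and put
$$m=\sum_{t_\alpha\ge2}t_\alpha,\qquad d=\sum_{\alpha=1}^s\Big(\frac{t_\alpha(t_\alpha+1)}2-1\Big).$$
Thus $d$ is the codimension of the set of symmetric matrices with these multiplicities. We assume throughout that
$$m\ge2,\qquad n\ge5m+6,\qquad n>d. \tag{1.3}$$
For a single multiple eigenvalue of multiplicity $t$, this means $n\ge\max\{5t+6,\ t(t+1)/2\}$. We prove the following, where "almost every" refers to solvable problems as in Section 2.1.

- For almost every problem, Newton's method converges with order two from all points of a small ball of radius $r$ about $\mathbf c^*$, except for a fraction at most $r^\theta$, where $\theta>0$ is absolute (Theorem 4.1). Nothing is assumed about Jacobians or iterates.
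- For almost every problem, the nonsingularity condition of [3–6] fails and exceptional starting points accumulate at $\mathbf c^*$ (Theorem 5.1).
- With two double eigenvalues, the inverse Jacobians can tend to infinity for a set of problems of positive measure and a positive fraction of starting points. The convergence then has order two but is not Q-quadratic (Theorem 5.2). So the main theorem cannot be obtained by verifying the hypothesis of [2].

The difficulty is that the eigenvectors belonging to a cluster depend on the direction of the error, which changes at every step. Each of infinitely many steps may therefore come close to a singular Jacobian. We show that for most orbits the logarithm of the resulting loss at step $k$ grows at most like $1.99^k$, while the number of correct digits grows like $2^k$.

Sets of starting points of density one occur in Griewank's work on smooth singular equations [8]. Our proof borrows the idea of excluding parameters from one-dimensional dynamics [9], and it is related in spirit to volume estimates for holomorphic maps [10].

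Section 2 contains notation and two lemmas. Section 3 describes the method and its leading-order part. Section 4 proves the convergence theorem, and Section 5 shows that its two qualifications are necessary.

## 2. Preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. Let $\mathbb R_0^n$ be the space of vectors with zero sum. A *singular triple* $(\sigma,y,h)$ of a linear map $Z$ consists of $\sigma\ge0$ and unit vectors with $Zh=\sigma y$ and $Z^Ty=\sigma h$. Constants $C$ may change from line to line, but never depend on the iteration index or the radius $r$. We use the standard dimension theory of semialgebraic sets [11].

### 2.1. Solvable problems and the relative generalized Jacobian

With multiple eigenvalues the IEP is overdetermined [2], so we work among solvable problems. Fix $\mathbf c^*$ and a symmetric matrix $A^*$ with the prescribed spectrum. Every tuple $(A_1,\dots,A_n)$ defines a problem with solution $\mathbf c^*$ through $A_0=A^*-\sum c_i^*A_i$, and every solvable problem has this form. *Almost every problem* means Lebesgue almost every tuple.

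After a translation and an orthogonal similarity, we may assume
$$\mathbf c^*=0,\qquad A(\mathbf c)=\Lambda+\mathcal A\mathbf c,\qquad \Lambda=\operatorname{diag}(\lambda_i^*),\qquad \mathcal A\mathbf c=\sum c_iA_i .$$
Let $S$ be the set of $\mathbf c$ for which $A(\mathbf c)$ has simple spectrum. On $S$ we have $[\mathbf f'(\mathbf c)]_{ij}=q_i^TA_jq_i$, where the $q_i$ are the ordered unit eigenvectors. The relative generalized Jacobian $\partial_{Q|S}\mathbf f(\mathbf c^*)$ of [3] is the set of limits of $\mathbf f'(\mathbf c)$ as $\mathbf c\to\mathbf c^*$ in $S$.

### 2.2. Preliminary results

Partition the indices into blocks according to the value of $\lambda_i^*$. An index is *simple* if its block has size one. There are $\nu=n-m$ simple indices, and
$$s-1\ge\nu\ge4m+6. \tag{2.1}$$
The space of symmetric matrices is the orthogonal sum $\mathbb RI\oplus\mathcal L\oplus\mathcal D\oplus\mathcal B$. Here $\mathcal L$ consists of the traceless block diagonal matrices with scalar blocks, $\mathcal D$ of the block diagonal matrices with traceless blocks, and $\mathcal B$ of the matrices with zero diagonal blocks. We have $\dim\mathcal L=s-1$ and $\dim\mathcal D=d\ge n-s$. Write accordingly
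$$\mathcal A=\tfrac1n(\operatorname{tr}\mathcal A)I+L+D+B,\qquad H=\{h:\operatorname{tr}\mathcal Ah=0\}.$$
Since $d<n$, for almost every problem
$$\dim H=n-1,\qquad D(H)=\mathcal D. \tag{2.2}$$
In Sections 3 and 4 we fix $\operatorname{tr}\mathcal A$ and $D$ satisfying (2.2), and regard $p=(L,B)$ as the parameter.

A *frame* is a block diagonal orthogonal matrix $R$. Let $\pi_RZ$ be the vector of diagonal entries of $R^TZR$. The map $\pi_R$ annihilates $\mathcal B$, maps $\mathcal D$ onto the vectors with zero block sums, and maps $\mathcal L$ isometrically onto the blockwise constant vectors of $\mathbb R^n_0$.

For $Z\in\mathcal B$, let $W(Z)$ be the block diagonal matrix with entries
$$W(Z)_{ij}=\sum_{l:\ \lambda_l^*\ne\lambda_i^*}\frac{Z_{il}Z_{jl}}{\lambda_i^*-\lambda_l^*}\qquad(\lambda_i^*=\lambda_j^*).$$
Let $\varphi(Z)$ be its component in $\mathcal L$, and put $\Gamma(R,Z)=\pi_RW'(Z)$. Call $Z$ *irreducible* if every symmetric block diagonal matrix commuting with it is scalar.

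**Lemma 2.1.** *For $Z\in\mathcal B$ we have $\operatorname{tr}W(Z)=0$ and $|Z|^2\le C|\varphi(Z)|$. If $Y=R\operatorname{diag}(y)R^T$, then for $i,l$ in different blocks*
$$[\Gamma(R,Z)^Ty]_{il}=\frac{[Y,Z]_{il}}{\lambda_i^*-\lambda_l^*}. \tag{2.3}$$
*In particular, $\Gamma(R,Z):\mathcal B\to\mathbb R^n_0$ is onto if $Z$ is irreducible.*

*Proof.* Pairing $(i,l)$ with $(l,i)$ gives $\operatorname{tr}W(Z)=0$ and $\langle\Lambda,\varphi(Z)\rangle=\langle\Lambda,W(Z)\rangle=|Z|^2/2$. The same pairing in $\langle Y,W'(Z)E\rangle=2\sum (YZ)_{il}E_{il}/(\lambda_i^*-\lambda_l^*)$ gives (2.3). □

**Lemma 2.2.** *Let $F(t,w)\not\equiv0$ be a complex polynomial of degree at most $\Delta$, and let $T>0$. For all real $t_0$ outside a set of measure at most $16\Delta^3/T$, every positive analytic function $\psi$ with $F(t,\psi(t))=0$ near $t_0$ satisfies $|\psi'(t_0)|\le T\psi(t_0)$.*

*Proof.* We may assume that $F$ is squarefree, depends on $w$, and is not divisible by $w$. Its leading coefficient in $w$, its discriminant and $F(t,0)$ together have at most $2\Delta^2$ complex zeros. Discard the points $t_0$ within $4\Delta/T$ of these zeros.

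For the remaining $t_0$, the function $\psi$ continues holomorphically, without zeros, to the disc of radius $4\Delta/T$ about $t_0$. There it is constant or takes each value at most $\Delta$ times. A zero-free $\Delta$-valent holomorphic function $g$ on the unit disc satisfies $|g'(0)|\le4\Delta|g(0)|$ [12, Chapter 5]. Rescaling proves the claim. □

## 3. Newton's method and its limit map

The method is Method I of [2], without modification.

**Algorithm I: Newton's method.** Given $\mathbf c^0$, for $k=0,1,\dots$:

(a) Compute ordered orthonormal eigenvectors $q_1,\dots,q_n$ of $A(\mathbf c^k)$.

(b) Solve the linear equations $q_i^TA(\mathbf c^{k+1})q_i=\lambda_i^*$, $1\le i\le n$.

We say that the step is *defined* if $\mathbf c^k\in S$ and $\mathbf f'(\mathbf c^k)$ is nonsingular. We then write $\mathbf c^{k+1}=\mathcal N(\mathbf c^k)$.

Call $R$ a *frame of* $u\in\mathbb R^n$ if $R^T(Du)R$ is diagonal. Let $g(u)$ be the least gap between two eigenvalues of the same block of $Du$, and call $u$ *regular* if $g(u)>0$. The frame of a regular vector is unique up to order and signs, and is locally analytic in $u$. For regular $u$ define
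$$J(u)=\pi_R\mathcal A|_H,\qquad N(u)=J(u)^{-1}\pi_RW(Bu),\qquad M(u)=J(u)N'(u)|_H, \tag{3.1}$$
the last two when $J(u)$ is invertible. Both $J(u)$ and $M(u)$ map $H$ to $\mathbb R^n_0$, and $N(tu)=t^2N(u)$ for $t\ne0$.

We denote variations by dots. Differentiating $J(u)N(u)=\pi_RW(Bu)$ gives, with $\Gamma=\Gamma(R,Bu)$,
$$J(u)\,\partial_pN(u)\dot p=\Gamma\dot Bu-\pi_R\dot LN(u), \tag{3.2}$$
$$M(u)h=\Gamma Bh+(\partial_h\pi_R)\big(W(Bu)-(L+D)N(u)\big).$$
The last term depends on $B$ only through $Bu$. Hence
$$\text{replacing $B$ by $B+\dot B$, where $\dot Bu=0$, adds $\Gamma\dot B$ to $M(u)$.} \tag{3.3}$$
Taking blockwise constant parts in (3.1) gives $LN(u)=\varphi(Bu)$, and therefore
$$|\varphi'(Bu)Bh|\le|M(u)h|\qquad(h\in H). \tag{3.4}$$

**Lemma 3.1.** *Let $p$ range over a bounded set. Let $u$ be a regular unit vector with $J(u)$ invertible, and let $K\ge\max\{1,1/g(u),\|J(u)^{-1}\|\}$. If $0<r\le1/(CK^5)$, then the Newton step at $ru$ is defined, and*
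$$\mathcal N(ru)=r^2\big(N(u)+\rho(p,u,r)\big),\qquad \rho\in H,\qquad |\rho|+\|\partial_p\rho\|+\|\partial_u\rho\|\le CrK^5 .$$

*Proof.* For small symmetric $Z$, the implicit function theorem gives a skew-symmetric $X$, analytic in $Z$ and with zero diagonal blocks, such that $e^{-X}(\Lambda+Z)e^X$ is block diagonal. Off these blocks, $X_{il}=Z_{il}/(\lambda_l^*-\lambda_i^*)+O(|Z|^2)$.

Take $Z=r\mathcal Au$ and $U=e^X$. The matrix $G=r^{-1}(U^TA(ru)U-\Lambda)$ and the block diagonal part of $r^{-2}(\Lambda-U^T\Lambda U)$ are analytic in $(p,u,r)$, including at $r=0$. There they equal the block diagonal part of $\mathcal Au$ and $W(Bu)$, respectively.

The gaps within the blocks of $G$ are at least $1/(2K)$. Thus $ru\in S$, and a frame $R$ diagonalizing $G$ has first and second derivatives of size $O(K)$ and $O(K^2)$. The eigenvectors of $A(ru)$ are the columns of $UR$. Writing the next iterate as $r^2v$, step (b) becomes
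$$\hat Jv:=\pi_R\big(U^T(\mathcal Av)U\big)=\pi_R\big(r^{-2}(\Lambda-U^T\Lambda U)\big), \tag{3.5}$$
where $\hat J=\mathbf f'(ru)$. The components of the left side sum to $\operatorname{tr}\mathcal Av$, and those of the right side sum to zero.

On $H$ we have $\hat J=J(u)+O(rK)$, so this restriction has an inverse of norm at most $2K$. Consequently $\hat J$ is nonsingular and $v\in H$. Differentiating (3.5) shows that $v$ and its first and second derivatives in $(p,u,r)$ are $O(K)$, $O(K^3)$ and $O(K^5)$. Since $v=N(u)$ at $r=0$, integration in $r$ finishes the proof. □

**Remark 3.1.** A large $\|J^{-1}\|$ slows the iteration. A large $\|M^{-1}\|$ does no immediate harm, but it may concentrate many orbits near a direction where $J$ is singular. The analysis must control both.

## 4. Convergence analysis

A pair of unit vectors $(u,u')$ is a *$\delta$-step with frame $R$* if $R$ is a frame of $u$ and
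$$|\pi_R(\mathcal Au'-\tau W(Bu))|\le\delta\quad\text{for some }\tau\ge0 .$$
Here $u$ need not be regular. For $\delta=0$ we write $u\to u'$. In that case
$$u'\in H,\qquad Lu'=\tau\varphi(Bu). \tag{4.1}$$

**Lemma 4.1.** *For almost every $p$ the following hold.*

*(i) $B$ is injective, and $L+D$ is injective on $H$.*

*(ii) If $u_0\to\dots\to u_q$, with $q\le3$, are linearly dependent, then $Bu_q$ is irreducible.*

*(iii) Let $u_0\to u_1$ be linearly independent, and let $\varphi'(Bu_1)Bh=0$ for some nonzero $h$ in their span. Then all symmetric block diagonal $Y_0,Y_1$ with $[Y_0,Bu_0]+[Y_1,Bu_1]=0$ are scalar.*

*(iv) If $u\to\pm u$, then $u$ is regular and $J(u)$ and $M(u)$ are invertible.*

*Proof.* (i) This follows from $\dim\mathcal B\ge n$ and $\dim(H\cap\ker D)=n-1-d\le s-1$.

(ii) We first show that the reducible $Z\in\mathcal B$ have codimension at least $\nu-m+1$. Such a $Z$ commutes with a block diagonal orthogonal projection $P\ne0,I$. If $P$ separates the simple indices, at least $\nu-1$ independent entries of $Z$ vanish. Otherwise, replacing $P$ by $I-P$ if necessary, $P$ vanishes on the simple indices. A unit vector $w$ in its range then satisfies $(Zw)_l=0$ for every simple $l$. These are $\nu$ conditions, and $w$ has $m-1$ parameters.

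Let $i$ be the first index occurring in a nontrivial relation among the $u_j$. Then $u_i$ lies in $V=\operatorname{span}(u_{i+1},\dots,u_q)$. Choose a basis $v_1,\dots,v_b$ of $V$ among these spanning vectors, with $v_b=u_q$ and $b\le3$. By (4.1), $Lv_j=\varphi(Bw_j)$ for some $w_j\in V$.

The data $(v_j,w_j)$ have dimension $b(n-1)+b^2\le b\nu+3m+6$. For fixed data, these equations and the reducibility of $Bv_b$ confine $p$ to a set of codimension at least $b\nu+\nu-m+1$. By (2.1) this exceeds the dimension of the data, so the violating $p$ form a null set.

(iii) Since $\varphi'(Z)Z=2\varphi(Z)$, part (i) lets us take $h=u_0+\zeta u_1$. The data $(u_0,u_1,\tau,\zeta)$ have dimension $2n$, and (4.1) imposes at least $\nu$ conditions on $L$. Put $Z_j=Bu_j$. It suffices to show that, for fixed $\zeta$, the violating pairs $(Z_0,Z_1)\in\mathcal B^2$ have codimension greater than $2n-\nu=\nu+2m$.

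Give each simple index $l$ the colour $((Y_0)_{ll},(Y_1)_{ll})$. Each pair of simple indices $i,l$ with different colours gives a nontrivial linear equation in $((Z_0)_{il},(Z_1)_{il})$.

Suppose first that no colour is shared by $\nu-1$ simple indices, and that there are $c$ colours. The number of equations is at least $2(\nu-2)$ if $c=2$, and at least $(c-1)(2\nu-c)/2$ if $3\le c\le\nu$. The colours have $2c$ parameters. By concavity in $c$, the codimension is at least $2\nu-9$, which exceeds $\nu+2m$.

Suppose next that a set $\Theta$ of $\nu-1$ simple indices has one colour. Subtracting scalars, we make this colour $(0,0)$. A nonzero row $(w_0^T,w_1^T)$ of $[Y_0\ Y_1]$ then gives $(Z_0w_0+Z_1w_1)_l=0$ for $l\in\Theta$. This row is supported on a block disjoint from $\Theta$ and has at most $2m-1$ projective parameters. So the entries outside $\Theta\times\Theta$ lie in a set of codimension at least $\nu-2m$.

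Fix those entries. The condition on $h$ gives
$$\sum_{j\ne l}\frac{(Z_1)_{lj}(Z_0+\zeta Z_1)_{lj}}{\lambda_l^*-\lambda_j^*}=0\qquad(l\in\Theta).$$
If the graph of the nonzero entries of $Z_1$ on $\Theta$ has $c'$ components, then at least $c'-1$ of those entries vanish. As a system for the remaining entries of $Z_0$, the displayed equations have a weighted incidence matrix of rank $\nu-1-c'$. The total codimension is therefore at least $(\nu-2m)+(\nu-2)>\nu+2m$.

(iv) Assume (i) and (ii). If $\tau=0$, then $Lu=0$ and $\pi_RDu=0$. Since $R$ is a frame of $u$, this gives $Du=0$, contrary to (i). Thus $v=\pm\tau u$ is a nonzero vector of $H$ with
$$\pi_R(\mathcal Av-W(Bv))=0, \tag{4.2}$$
and $Bv$ is irreducible by (ii).

By (2.2), for each $R$ the vectors of $H$ with frame $R$ form a subspace whose codimension is the dimension of the group of frames. So the pairs $(v,R)$ have dimension $n-1$, and those with nonregular $v$ have dimension at most $n-2$. By Lemma 2.1, the $n-1$ equations (4.2) are submersive in $B$ where $Bv$ is irreducible. Hence the set of such solutions $(p,v,R)$ has at most the dimension of the parameter space, and its nonregular part has smaller dimension than that space.

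In the regular part, fix $v$, $R$, $Lv$ and $Bv$, so that $p$ ranges over an affine space. The map $J(v)$ is invertible exactly when $L$ is injective on $\ker(\pi_RD|_H)$, which has dimension $s-1$. This holds for generic $L$, because $Lv=\varphi(Bv)\ne0$. For such $L$ we have $N(v)=v$ and $M(v)v=2J(v)v\ne0$. By (3.3), changing $B$ adds to $M(v)$ an arbitrary map vanishing on $v$, so $M(v)$ is invertible for generic $B$. The violating triples thus have smaller dimension than the parameter space, and they project to a null set. □

The next lemma supplies changes of the problem that move a small singular value without disturbing the last few steps.

**Lemma 4.2.** *Let $p_0$ satisfy (i)–(iv). There are $\delta>0$ and an open cube $\mathcal P\ni p_0$ with the following property. Let $p\in\mathcal P$, let $(u_j,u_{j+1})$ be $\delta$-steps with frames $R_j$ for $0\le j<k$, and let the unit vector $u_k$ be regular with frame $R_k$. Put $\Gamma_j=\Gamma(R_j,Bu_j)$ and $\gamma_k=\min\{|\Gamma_k^Ty|:y\in\mathbb R_0^n,\ |y|=1\}$.*

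*(a) If $(\sigma,y,h)$ is a singular triple of $J(u_k)$ with $\sigma\le\delta$, there is $\dot L$ with $|\dot L|\le1$, $\dot Lu_k=0$ and $\langle y,\pi_{R_k}\dot Lh\rangle\ge\delta$.*

*(b) If $\gamma_k\le\delta$, there is a linear functional $\xi$ with $|\xi|\le1$, $\xi(u_k)\ge\delta$ and $\xi(u_j)=0$ for $k-3\le j<k$.*

*(c) If $J(u_k)$ is invertible and $(\sigma,y,h)$ is a singular triple of $M(u_k)$ with $\sigma\le\delta$, there is $\dot B$ with*
$$|\dot B|\le1,\qquad \dot Bu_k=0,\qquad\Gamma_{k-1}\dot Bu_{k-1}=0,\qquad\langle y,\Gamma_k\dot Bh\rangle\ge\delta\gamma_k .$$
*Conditions with negative indices are omitted.*

*Proof.* Otherwise one assertion fails along a sequence with $p\to p_0$ and $\delta\to0$. The numbers $\tau$ are bounded, by (i) and Lemma 2.1. Pass to a subsequence along which the last four vectors (or all of them, if there are fewer), their frames, the numbers $\tau$, and $y,h$ converge. The limits are $0$-steps for $p_0$. In each case we obtain the required perturbation with a uniform positive constant in place of $\delta$, which is a contradiction.

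(a) In the limit, $\pi_{R_k}\mathcal Ah=0$ and $y\perp\pi_{R_k}\mathcal AH$. If $h=\pm u_k$, then $(L+D)h=0$, contrary to (i). If $y$ had zero block sums, it would be orthogonal to $\pi_{R_k}D(H)$ and hence zero by (2.2).

So along the sequence there are bounded functionals $\xi$ with $\xi(u_k)=0$ and $\xi(h)=1$, and the $\mathcal L$-component $Y$ of $\operatorname{diag}(y)$ stays away from zero. Normalize $\dot L=\xi(\cdot)Y$.

(b) The limit of $Bu_k$ is reducible by Lemma 2.1. By (ii) the limit vectors are independent, so their dual functionals are bounded along the sequence.

(c) By (3.4), the limit satisfies $\varphi'(Bu_k)Bh=0$, so $h\ne\pm u_k$. If $k\ge1$, then also $u_{k-1}\ne\pm u_k$ in the limit, since otherwise (iv) and continuity would bound $\sigma$ from below.

Suppose that $k=0$ or that the limits of $u_{k-1},u_k,h$ are independent. Take bounded $\xi$ with $\xi(u_{k-1})=\xi(u_k)=0$ and $\xi(h)=1$, and a unit $E\in\mathcal B$ with $\langle y,\Gamma_kE\rangle\ge\gamma_k$.

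In the remaining case, (iii) and (2.3) show that the limit of $(\Gamma_{k-1},\Gamma_k):\mathcal B\to\mathbb R_0^n\times\mathbb R_0^n$ is onto. Take bounded $E$ with $\Gamma_{k-1}E=0$ and $\Gamma_kE=y$, and bounded $\xi$ with $\xi(u_k)=0$ and $\xi(h)=1$. In both cases normalize $\dot B=\xi(\cdot)E$, and recall that $\gamma_k\le C$. □

Fix such a cube, small enough that $B$ is uniformly injective on it. By Lemma 2.1, $|N(u)|\ge1/C$ for unit vectors $u$. For
$$z=(p,x)\in\Omega=\mathcal P\times\{1/2<|x|<1\},$$
run Algorithm I from $\mathbf c^0=rx$. Put $r_k=|\mathbf c^k|$ and $u_k=\mathbf c^k/r_k$, and let $R_k$ be a frame of $u_k$. We *monitor* the following linear maps at step $k$, each on the open set of $z$ where it is defined:

- the map $X\mapsto[Du_k,X]$ from block diagonal skew-symmetric matrices to $\mathcal D$, whose singular values are the gaps within the blocks of $Du_k$;
- for regular $u_k$, the map $J(u_k)$ and each entry of $R_k^T(Bu_k)R_k$, viewed as a $1\times1$ matrix;
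- for invertible $J(u_k)$, the map $M(u_k)$.

**Lemma 4.3.** *There is $C_0$ such that the following holds for all $r,\eta\in(0,1)$, with $T_k=C_0^{k+1}/\eta$. Outside a subset of $\Omega$ of measure at most $C\eta$, for every $k$, every singular triple of every map $Z$ monitored at step $k$ satisfies*
$$|\langle y,\dot Zh\rangle|\le T_k\,\sigma\,|\dot z|\qquad\text{for all variations }\dot z. \tag{4.3}$$

*Proof.* The singular values of $Z$ are semialgebraic in $z$. Outside a null set, their multiplicities and the rank of $Z$ are locally constant. There $\sigma$ is analytic and $\langle y,\dot Zh\rangle=\dot\sigma$. This includes the case $\sigma=0$: extend $h$ to a smooth kernel vector and differentiate $Zh=0$. It remains to bound $|\dot\sigma|/\sigma$ where $\sigma>0$.

Restrict $z$ to a line parallel to a coordinate axis, with parameter $t$. Take as further unknowns the eigenvector matrices and iterates of the first $k$ steps, then $r_k$ and $u_k$, then those of $R_k$, its derivative in $u$, and $N(u_k)$ that are needed to form $Z$, and finally $\sigma$. They satisfy $O(k+1)$ polynomial equations of degree bounded in terms of $n$, the last being $\det(\sigma^2I-Z^TZ)=0$.

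For fixed $t$, our solution is isolated among the complex solutions. Indeed, the matrices being diagonalized have simple spectrum (blockwise for $R_k$), and the linear systems being solved are nonsingular. Our arcs therefore lie on one-dimensional irreducible components of the complex solution set.

By Bézout's inequality [13], the degrees of all irreducible components sum to at most the product of the degrees of the equations, hence to at most $C^{k+1}$. Projecting to the $(t,\sigma)$-plane gives one polynomial of degree at most $C^{k+1}$ that vanishes on all these arcs. Apply Lemma 2.2 in each coordinate direction, and then Fubini's theorem. The measure discarded at step $k$ is at most $C^{k+1}/T_k$. For large $C_0$ these bounds sum to at most $C\eta$. □

**Lemma 4.4.** *Let $r$ be sufficiently small, and put*
$$\beta=\tfrac1{400}\log(1/r),\qquad\eta=e^{-\beta/600},\qquad\varepsilon_k=0.995^k/300 .$$
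*For $z$ outside the exceptional set of Lemma 4.3, every Newton step is defined and*
$$r_k^2/C\le r_{k+1}\le r_k^{2-\varepsilon_k},\qquad r_k\le r_0^{(3/4)2^k},\qquad |r_k^{-2}\mathbf c^{k+1}-N(u_k)|\le r_k^{0.9}. \tag{4.4}$$

*Proof.* Put $\omega=1.99$ and $\chi_k=\beta\omega^k/300$. For any fixed $C$ and small $r$, we have $CT_k\le e^{\chi_k}$ for all $k$. With a large constant $C_1$, define
$$\kappa_j=C_1\max\{1,\|J(u_j)^{-1}\|\},\qquad\mu_j=C_1\max\{1,\|M(u_j)^{-1}\|\}.$$
Set $a_j=b_j=0$ for $j\le0$, and for $j\ge0$ set
$$b_{j+1}=a_j+\log\mu_j,\qquad a_{j+1}=b_{j+1}+\log\kappa_j .$$
We prove by induction that, for every $j\ge0$, the vector $u_j$ is regular, $J(u_j)$ and $M(u_j)$ are invertible, step $j$ is defined, and
$$1/g(u_j)\le e^{2\beta\omega^j},\quad a_{j+1}\le\beta\omega^{j+1},\quad b_{j+1}\le0.74\,\beta\omega^{j+1},\quad 0<r_{j+1}\le e^{\beta\omega^j}r_j^2 . \tag{4.5}$$

Assume this for $j<k$. The last inequality gives, for $j\le k$,
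$$2^{-j}\log(1/r_j)\ge\log(1/r_0)-100\beta\ge\tfrac34\log(1/r_0),\qquad\text{hence}\qquad e^{\beta\omega^j}\le r_j^{-\varepsilon_j}. \tag{4.6}$$
For $j<k$ put $K_j=e^{2\beta\omega^j}$. Then $\kappa_j\mu_j\le K_j\le r_j^{-1/150}$ and $r_{j+1}\le r_j^{1.99}$. Lemma 3.1 applies with $K=K_j$, and its error bound is at most $r_j^{0.9}$. It follows that $1/C\le r_{j+1}/r_j^2\le\kappa_j$. Taking $\tau=r_j^2/r_{j+1}$ shows that $(u_j,u_{j+1})$ is a $\delta$-step, so Lemma 4.2 is available.

*Pulling back a variation.* Let $|\dot p|\le1$ and $v_k\in H$. We seek a variation of the starting point for which $\dot{\mathbf c}^j=r_jv_j$, with $v_j\in H$, for all $j\le k$. By Lemma 3.1 and (3.2), the linearization of step $j$ is
$$\frac{r_{j+1}}{r_j^2}Jv_{j+1}=(M+J\partial_u\rho)v_j+\Gamma_j\dot Bu_j-\pi_{R_j}\dot LN+J\partial_p\rho\,\dot p,$$
with $J,M,N,\rho$ evaluated at $u_j$. The coefficient of $v_j$ is invertible on $H$, and $N=(r_{j+1}/r_j^2)u_{j+1}-\rho$. So we can solve backwards, and
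$$|v_j|\le C\|M^{-1}\|\big(\kappa_j|v_{j+1}|+\kappa_j|\dot Lu_{j+1}|+|\Gamma_j\dot Bu_j|+r_j^{0.9}\big).$$

Call step $j$ *silent* if $\dot Lu_{j+1}=0$ and $\Gamma_j\dot Bu_j=0$. For large $C_1$ we obtain
$$|v_j|\le\begin{cases}\kappa_j\mu_j\max\{1,|v_{j+1}|\}&\text{always},\\ \mu_j\max\{1,\kappa_j|v_{j+1}|\}&\text{if }\dot L=0,\\ \kappa_j\mu_j\max\{r_j^{0.9},|v_{j+1}|\}&\text{if step $j$ is silent.}\end{cases}$$
If $|v_{j+1}|\le r_{j+1}^{1/2}$, then $\kappa_j|v_{j+1}|\le1$, and for a silent step also $|v_j|\le r_j^{1/2}$. Since $|\dot z|\le1+|v_0|$, we conclude that
$$|\dot z|\le\begin{cases}2e^{a_k}&\text{if }|v_k|\le1,\\ 2e^{a_i}&\text{if $v_k=0$ and steps $i,\dots,k-1$ are silent},\\ 2e^{b_i}&\text{if, in addition to the preceding case, }\dot L=0.\end{cases} \tag{4.7}$$
This also holds for $i\le0$, with negative steps omitted. We now combine (4.3) and (4.7) four times. In the last three applications $v_k=0$, so $u_k$ and $R_k$ do not vary.

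*The gap.* Let $q,q'$ be orthonormal eigenvectors in one block of $Du_k$ realizing $g(u_k)$, with $q$ belonging to the larger eigenvalue. The first monitored map has the singular triple
$$\Big(g(u_k),\ \frac{qq'^T+q'q^T}{\sqrt2},\ \frac{qq'^T-q'q^T}{\sqrt2}\Big).$$
Take $\dot p=0$. By (2.2), choose $|v_k|\le1$ with $Dv_k=(qq^T-q'q'^T)/C$. Since $\dot u_k=v_k-\langle u_k,v_k\rangle u_k$, the left side of (4.3) is at least $2/C-g(u_k)$. Therefore $u_k$ is regular and
$$1/g(u_k)\le e^{\chi_k+a_k}\le e^{2\beta\omega^k}.$$

*The Jacobian.* If the least singular value of $J(u_k)$ is at most $\delta$, take $\dot L$ from Lemma 4.2(a) and $\dot B=0$. Step $k-1$ is silent, so $\delta\le2T_k\sigma e^{a_{k-1}}$. In either case $J(u_k)$ is invertible and
$$\log\kappa_k\le\chi_k+a_{k-1}. \tag{4.8}$$

*The map $\Gamma_k$.* If $\gamma_k\le\delta$, take $\xi$ from Lemma 4.2(b), $\dot L=0$ and $\dot B=\xi(\cdot)E$, with a unit $E\in\mathcal B$. Steps $k-3,k-2,k-1$ are silent. By the choice of $E$, any given entry of $R_k^T(Bu_k)R_k$ outside the diagonal blocks can be made to vary at rate at least $\delta/\sqrt2$. Every such entry therefore has modulus at least $(CT_ke^{b_{k-3}})^{-1}$.

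A unit vector $y\in\mathbb R_0^n$ has $|y_i-y_l|\ge1/C$ for some $i,l$ in different blocks. By (2.3), in either case
$$1/\gamma_k\le e^{\chi_k+b_{k-3}}.$$

*The derivative of the limit map.* If the least singular value of $M(u_k)$ is at most $\delta$, take $\dot B$ from Lemma 4.2(c) and $\dot L=0$. Step $k-1$ is silent, and $\dot M=\Gamma_k\dot B$ by (3.3). Thus $\delta\gamma_k\le2T_k\sigma e^{b_{k-1}}$. In either case $M(u_k)$ is invertible and
$$\log\mu_k\le2\chi_k+b_{k-1}+b_{k-3}. \tag{4.9}$$

*Closing the induction.* By (4.8) and (4.9),
$$\frac{b_{k+1}}{\beta\omega^k}\le1+\frac2{300}+\frac{0.74}{\omega}+\frac{0.74}{\omega^3}<1.4725<0.74\,\omega,$$
$$\frac{a_{k+1}}{\beta\omega^k}\le1.4725+\frac1{300}+\frac1\omega<1.98<\omega .$$
By (4.6), Lemma 3.1 now applies at step $k$ with $K=e^{2\beta\omega^k}$. The step is defined, and $r_k^2/C\le r_{k+1}\le\kappa_kr_k^2\le e^{\beta\omega^k}r_k^2$. This proves (4.5) for $j=k$. Together with (4.6) and the error bound above, it gives (4.4). □

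We can now state the main result.

**Theorem 4.1.** *Let the prescribed multiplicities satisfy (1.3), and let $\theta=10^{-6}$. For almost every problem with solution $\mathbf c^*$, there are $C,\bar r>0$ with the following property. For $0<r<\bar r$ and all $\mathbf c^0$ in the ball of radius $r$ about $\mathbf c^*$, outside a subset of relative measure at most $r^\theta$, every step of Algorithm I is defined and, for all $k\ge0$,*
$$C^{-1}|\mathbf c^k-\mathbf c^*|^2\le|\mathbf c^{k+1}-\mathbf c^*|\le|\mathbf c^k-\mathbf c^*|^{2-\varepsilon_k},\qquad\varepsilon_k=0.995^k/300,$$
$$|\mathbf c^k-\mathbf c^*|\le|\mathbf c^0-\mathbf c^*|^{(3/4)2^k}.$$
*In particular, the convergence is R-quadratic and has Q-order exactly two.*

*Proof.* For $p\in\mathcal P$ and $r=2^{-i}$, let $F_i(p)$ be the measure of the set of $x$ for which the conclusion of Lemma 4.4 fails. Since $\eta=r^{1/240000}\le r^{3\theta}$, we have $\int_{\mathcal P}F_i\le C2^{-3\theta i}$. Hence $\sum_i2^{2\theta i}F_i(p)<\infty$ for almost every $p\in\mathcal P$.

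For such $p$, summing over dyadic shells bounds the exceptional fraction of the ball of radius $r$ by $C_pr^{2\theta}$, which is at most $r^\theta$ for small $r$. Countably many cubes $\mathcal P$ cover the set of parameters in Lemma 4.1. Fubini's theorem in $(\operatorname{tr}\mathcal A,D)$ completes the proof. □

## 5. Sharpness and an example

We first show that the usual hypothesis fails and that some starting points must be excluded.

**Theorem 5.1.** *Under (1.3), for almost every problem, $\partial_{Q|S}\mathbf f(\mathbf c^*)$ contains a singular matrix. Moreover, every neighbourhood of $\mathbf c^*$ contains a point of $S$ at which $\mathbf f'$ is singular.*

*Proof.* Almost every problem satisfies (2.2) and $\det(\pi_I\mathcal A)\ne0$. Let $R_t$, $0\le t\le\pi/2$, rotate two coordinates of one block through the angle $t$. At $t=\pi/2$, the matrix $\pi_{R_t}\mathcal A$ is $\pi_I\mathcal A$ with two rows interchanged. So its determinant changes sign along the path.

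Let $G\in\mathcal D$ be diagonal and strictly increasing in each block. By (2.2), there is a continuous path $u_t$ with $Du_t=R_tGR_t^T$. The derivation of (3.5) shows that $ru_t\in S$ for small $r>0$, and that $\mathbf f'(ru_t)\to\pi_{R_t}\mathcal A$ uniformly in $t$ as $r\to0$. The intermediate value theorem, applied to $\det(\pi_{R_t}\mathcal A)$ and to $\det\mathbf f'(ru_t)$, proves both claims. □

Next we show that the upper bound in Theorem 4.1 cannot be replaced by $C|\mathbf c^k-\mathbf c^*|^2$, even with $C$ depending on the starting point.

**Theorem 5.2.** *Let $n\ge26$, and let two prescribed eigenvalues be double and the rest simple. For almost every problem in some nonempty open set, there is a set of starting points of positive lower density at $\mathbf c^*$ for which the estimates of Theorem 4.1 hold, while*
$$\frac{|\mathbf c^{k+1}-\mathbf c^*|}{|\mathbf c^k-\mathbf c^*|^2}\to\infty\qquad\text{and}\qquad\|\mathbf f'(\mathbf c^k)^{-1}\|\to\infty .$$

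*Proof.* Identify the traceless symmetric $2\times2$ matrices isometrically with $\mathbb R^2$. Write $D=(D_1,D_2)$, and let $W_1,W_2$ be the corresponding components of $W$. For regular $u$, the equation $J(u)u'=\tau\pi_RW(Bu)$ in $(u',\tau)\in H\times\mathbb R$ reads
$$Lu'=\tau\varphi(Bu),\qquad\langle D_\alpha u,\ D_\alpha u'-\tau W_\alpha(Bu)\rangle=0\quad(\alpha=1,2). \tag{5.1}$$
Where this system has full rank and $Bu\ne0$, it defines an analytic map $\Phi:[u]\mapsto[u']$ of projective space. This map extends $[u]\mapsto[N(u)]$.

*A particular problem.* Choose independent $a,b\in H$, and $D$ satisfying (2.2), with $D_\alpha a=(1,0)$ and $D_\alpha b=(0,\alpha)$. Choose $B$ with
$$W_1(Ba)=(1,0),\quad W_2(Ba)=(0,0),\quad W_1(Bb)=(0,2),\quad W_2(Bb)=(0,1).$$
This is possible because coupling a double block to one simple index through $w\in\mathbb R^2$ contributes a fixed nonzero multiple of $ww^T$, whose traceless part is arbitrary.

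Finally, choose $L$ with $H\cap\ker L=\operatorname{span}(a,b)$ and with a right inverse $L^+:\mathcal L\to H$ that sends $\varphi(Ba)$ and $\varphi(Bb)$ into $\ker D$. This is possible because $H\cap\ker D$ has dimension $n-5$ and meets $\operatorname{span}(a,b)$ trivially.

For $u$ near $a$, let $D_\alpha u$ be parallel to $(1,\vartheta_\alpha)$, and put $u'=b+\zeta a+\tau L^+\varphi(Bu)$. To first order, (5.1) is the nonsingular system
$$\zeta+\vartheta_1=\tau,\qquad\zeta+2\vartheta_2=0 .$$
Thus $\Phi[a]=[b]$, and the derivative of $\Phi$ at $[a]$ factors through $(\vartheta_1,\vartheta_2)$. Moreover, $D_\alpha u'$ is parallel to $(\vartheta'_\alpha,1)$, where $\vartheta_\alpha'=\zeta/\alpha$ to first order.

For the next image $u''=a+\zeta'b+\tau'L^+\varphi(Bu')$, we get the nonsingular first-order system
$$\vartheta_1'+\zeta'=2\tau',\qquad\vartheta_2'+2\zeta'=\tau' .$$
Since $\vartheta_1'=2\vartheta_2'$, it gives $\zeta'=0$. The slopes $\vartheta_\alpha$ of $u''$ therefore vanish to first order. Hence $\Phi$ interchanges $[a]$ and $[b]$, and $\Phi^4$ has zero derivative at $[a]$.

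*Nearby problems.* On the plane $H\cap\ker L$, the forms $|D_2\cdot|^2$ and $|D_1\cdot|^2$ have the distinct generalized eigenvalues $1$ and $4$. Every nearby problem therefore has a nearby basis $a,b$ of its plane with $\langle D_\alpha a,D_\alpha b\rangle=0$ for $\alpha=1,2$. So $\Phi$ still interchanges $[a]$ and $[b]$, with $\tau=0$ at both points. By continuity, $\Phi^4$ is still a contraction near $[a]$.

For almost every such problem, the proof of Theorem 4.1 gives (4.4) on a set of starting points of density one. By (4.4), the distance from $[u_{k+1}]$ to $\Phi[u_k]$ is at most $Cr_k^{0.9}$. These errors are uniformly small and tend to zero. Thus, if $[u_0]$ lies in a fixed small neighbourhood of $[a]$ and $r_0$ is small, the directions $[u_k]$ converge to the cycle.

Since $\tau=0$ on the cycle, $|N(u_k)|\to\infty$, and so $r_{k+1}/r_k^2\to\infty$. Finally, (3.5) gives $r_{k+1}\le C\|\mathbf f'(\mathbf c^k)^{-1}\|r_k^2$. □

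## 6. Conclusions

Under (1.3), the solvable problems whose relative generalized Jacobians are all nonsingular form a null set. Newton's method does not need that property: for almost every problem it has order two from a set of starting points of density one. In general, neither a full neighbourhood of convergence nor a Q-quadratic rate is available.

Theorem 4.1 makes no assertion about a specified structured family, such as the Toeplitz family, because such families have measure zero. It also does not cover multiplicities outside (1.3). The bound $5m+6$ and the exponent $\theta$ come from the proof and are not claimed to be optimal.

## References

1. M. T. Chu, G. H. Golub, *Inverse eigenvalue problems: theory, algorithms, and applications*, Oxford University Press, 2005.
2. S. Friedland, J. Nocedal, M. L. Overton, The formulation and analysis of numerical methods for inverse eigenvalue problems, *SIAM J. Numer. Anal.*, **24** (1987), 634–667.
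3. D. F. Sun, J. Sun, Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems, *SIAM J. Numer. Anal.*, **40** (2003), 2352–2367.
4. W. P. Shen, C. Li, X. Q. Jin, An inexact Cayley transform method for inverse eigenvalue problems with multiple eigenvalues, *Inverse Problems*, **31** (2015), 085007.
5. W. P. Shen, C. Li, X. Q. Jin, An Ulm-like Cayley transform method for inverse eigenvalue problems with multiple eigenvalues, *Numer. Math. Theor. Methods Appl.*, **9** (2016), 664–685.
6. W. Ma, Z. Li, Y. Zhang, A two-step Ulm-Chebyshev-like Cayley transform method for inverse eigenvalue problems with multiple eigenvalues, *AIMS Math.*, **9** (2024), 22986–23011.
7. K. Aishima, *A quadratically convergent algorithm for inverse eigenvalue problems with multiple eigenvalues*, Technical Report METR 2017-17, University of Tokyo, 2017.
8. A. Griewank, Starlike domains of convergence for Newton's method at singularities, *Numer. Math.*, **35** (1980), 95–111.
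9. M. Benedicks, L. Carleson, On iterations of $1-ax^2$ on $(-1,1)$, *Ann. of Math.*, **122** (1985), 1–25.
10. C. Favre, M. Jonsson, Brolin's theorem for curves in two complex dimensions, *Ann. Inst. Fourier*, **53** (2003), 1461–1501.
11. J. Bochnak, M. Coste, M.-F. Roy, *Real algebraic geometry*, Springer, 1998.
12. W. K. Hayman, *Multivalent functions*, 2nd ed., Cambridge University Press, 1994.
13. J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, *Theoret. Comput. Sci.*, **24** (1983), 239–277.
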